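\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bG}{\overline{G}}

\title{Multilevel Sketching and the Optimal Convergence Rate of\\ Memory-Limited Regularized Least-Squares Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a randomized algorithm with limited memory can solve an L2-regularized least-squares problem. Let $d$ be the dimension, $d_e$ the effective dimension, and $M$ the number of bits of memory, with $d+d_e^2\ll M\ll d^2$. We prove that the best achievable error reduction per pass over the data is
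\[
\frac{d_e}{\sqrt M}\,\min\Big\{1,\frac{d\,d_e}{M}\Big\},
\]
up to factors polylogarithmic in the problem size and the accuracy. The iterative Hessian sketch has rate $d\,d_e/M$, and low-rank preconditioning has rate $(d\,d_e/M)^2$. Both are therefore suboptimal throughout this range, and the memory $d\,d_e$ that they require can be reduced to $d+d_e^2$. Our algorithm combines two-sided sketches of many aspect ratios so that their leading errors cancel. It does not need to know $d_e$, and its number of passes does not grow with the condition number except through the word length. The matching lower bound holds for all algorithms, and follows from an information inequality for Gaussian matrix-vector products. The same proofs give the optimal rate under polynomial spectral decay, and for distributed algorithms with $M$-bit messages.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times d}$, $b\in\R^n$ and $\nu>0$, we wish to approximate to high accuracy
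\begin{equation}\label{eq:main}
x^*:=\mathop{\rm argmin}_{x\in\R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2+\tfrac{\nu^2}{2}\|x\|^2\Big\}.
\end{equation}
When the data do not fit in memory, a solver is judged by its storage and by its number of passes over the rows. A direct method stores $d^2$ numbers and makes one pass. The conjugate gradient method stores $O(d)$ numbers and may need many passes.

Sketching methods lie in between. Their performance is governed by the effective dimension $d_e=\tr\big(A^\top A(A^\top A+\nu^2I)^{-1}\big)$, which is often far smaller than $d$. With an $m\times d$ sketch of $A$, the iterative Hessian sketch \cite{PW} reduces the error by a factor of about $d_e/m$ per pass \cite{OPA}. Lacotte and Pilanci \cite{LP} proved sharp deviation inequalities for this method and made it adaptive to an unknown $d_e$. With the same storage, Frequent Directions \cite{SP,Dickens} and the Nystr\"om approximation \cite{FTU} approximate $A^\top A$ to within $O(\nu^2d_e/m)$, which gives the rate $(d_e/m)^2$. All of these methods store at least $d\,d_e$ numbers.

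These guarantees leave open how good a solver can be. Is memory $d\,d_e$ needed for fast convergence? For a given amount of memory, what is the best rate over all algorithms, whether or not they are based on sketching? We answer both questions.

\subsection{Notations}

Dividing $A$ and $b$ by $\nu$, we assume $\nu=1$. We write $\|\cdot\|$ for the Euclidean and operator norms, and we set
\[
K:=A^\top A,\qquad H:=I+K,\qquad N_\tau:=K(K+\tau I)^{-1},\qquad d_e(\tau):=\tr N_\tau ,
\]
so that $d_e=d_e(1)$. Comparing eigenvalues gives
\begin{equation}\label{eq:mono}
\sigma N_\sigma\preceq \tau N_\tau\qquad(0<\sigma\le\tau).
\end{equation}
The relative error of a point $x$ is
\[
\delta(x):=\frac{f(x)-f(x^*)}{f(0)-f(x^*)}=\frac{\|H^{1/2}(x-x^*)\|^2}{\|H^{1/2}x^*\|^2}.
\]
We assume $d\ge2$. Logarithms are natural, $h$ is differential entropy and $\MI$ is mutual information. The letter $C$ denotes an absolute constant that may change from line to line.

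\subsection{Overview of our contributions}

\begin{definition}[Problems and algorithms]
For $k,\alpha\ge1$, let $\mathcal P(k,\alpha)$ be the class of problems \eqref{eq:main} in dimension $d$ such that
\begin{equation}\label{eq:class}
d_e(\tau)\le k\,\tau^{-1/\alpha}\qquad\text{for all }\tau\in(0,1],
\end{equation}
and such that $n$, $\|A\|$, $\|b\|$ and $1/\|A^\top b\|$ are at most $2^w$. A \emph{$(t,M)$-algorithm} is a randomized algorithm that reads the rows of $[A,b]$ in their given order $t$ times, keeps $M$ bits between rows, and computes its output $\widehat x$ from its final state. We let $\delta^*(t,M)$ be the infimum of those $\varepsilon$ for which some $(t,M)$-algorithm achieves $\delta(\widehat x)\le\varepsilon$ with probability at least $2/3$ on every problem in $\mathcal P(k,\alpha)$.
\end{definition}

By \eqref{eq:mono}, condition \eqref{eq:class} with $\alpha=1$ says exactly that $d_e\le k$. This is the main case. For $\alpha>1$, it describes spectra that decay like $\lambda_i(K)\lesssim(k/i)^\alpha$. The parameter $w$ plays the role of a word length.

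\begin{theorem}[Optimal rate]\label{thm:main}
For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Let $t\ge6$, $w\ge C_\alpha\log d$ and $\Lambda:=(tw)^{C_\alpha}$. Suppose that $\Lambda(d+k^2)\le M\le d^2/\Lambda$, and define
\begin{equation}\label{eq:rho}
\rho:=\frac{k}{\sqrt M}\,\min\Big\{1,\frac{dk}{M}\Big\}^{2\alpha-1}.
\end{equation}
Then
\[
(\rho/\Lambda)^{t+1}\;\le\;\delta^*(t,M)\;\le\;\Lambda d^2\,(\Lambda\rho)^{t-5}.
\]
The upper bound is attained by a polynomial-time algorithm that knows neither $k$ nor $\alpha$, and whose workspace and random bits are all counted in $M$. The lower bound allows unlimited computation and free random bits.
\end{theorem}

Taking logarithms gives the number of passes, including its leading constant.

\begin{corollary}\label{cor:passes}
Fix $\alpha\ge1$, $a\ge0$ and $s$ with $\max\{1,2a\}<s<2$. Let $d\to\infty$ with $k=d^a$, $M=d^s$, $C_\alpha\log d\le w\le d^{o(1)}$ and $1\le\log(1/\varepsilon)\le d^{o(1)}$. The least number of passes with which the error $\varepsilon$ can be reached is
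\[
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(1).
\]
\end{corollary}

Table~\ref{tab} compares the rates for $\alpha=1$. At $M=d\,d_e$, where the earlier preconditioners only start to be useful, the optimal rate is already $\sqrt{d_e/d}$. For larger $M$, it improves on the better of them by the factor $\sqrt M/d$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Memory needed & Error reduction per pass\\
\midrule
Hessian sketch \cite{OPA,LP} & $d\,d_e$ & $d\,d_e/M$\\
Low-rank preconditioning \cite{Dickens,FTU} & $d\,d_e$ & $(d\,d_e/M)^2$\\
One column sketch (Section~\ref{sec:prelim}; cf.\ \cite{Zhang,CYD}) & $d+d_e^2$ & $(d_e/\sqrt M)^{1/2}$\\
Algorithm~\ref{alg}, and the lower bound & $d+d_e^2$ & $(d_e/\sqrt M)\min\{1,d\,d_e/M\}$\\
\bottomrule
\end{tabular}
\caption{Rates at equal memory $M$, with logarithmic factors omitted.}\label{tab}
\end{table}

The upper bound rests on a cancellation. One can compress the problem by sketching the variables, or by lowering the rank of $K$. With a single sketch of each kind, there is not enough memory to make both errors as small as $\rho$. We show that the interaction between the two compressions is much smaller than the sum of their errors, and we form a telescoping sum in which essentially only interactions survive.

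The lower bound uses a chain of Gaussian blocks that alternately expand and contract a vector. We prove that a pass can advance along this chain by only one block, although the memory is large enough to hold many vectors.

\subsection{Other related work}

Iterations based on sketching the columns of $A$ appear in \cite{Zhang,CYD,KW}, and the one-sketch version of our method is in essence of this type. Derezi\'nski, Musco and Yang \cite{DMY} apply a Nystr\"om preconditioner implicitly, through nested inner solvers with their own small sketches. This is the closest earlier algorithm, and it already avoids factoring a $d\times d_e$ matrix. Their aim is running time, and the nesting costs a power of $\log(1/\varepsilon)$ in the number of matrix products. Our levels are added rather than nested. We borrow this way of adding them from the sparse grid combination technique \cite{GSZ} and from multilevel Monte Carlo \cite{Giles}.

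Optimality results for sketching solvers are known within restricted families, such as preconditioned first-order methods \cite{LPopt} or a fixed estimator with an oblivious sketch \cite{KW}. The multi-round lower bounds of \cite{AS} also restrict the local computations. For unrestricted algorithms, there are quadratic space lower bounds for one pass \cite{DKS} and lower bounds on total communication \cite{Ghadiri}. These results do not determine the rate as a function of memory and effective dimension. Our proof follows the round-elimination scheme for pointer chasing \cite{NW,GM}, with directions in $\R^n$ in place of pointers. Its main step combines the entropic Brascamp--Lieb inequality \cite{Barthe,CC} with Tyler's normalization \cite{Tyler}.

\section{Preliminaries}\label{sec:prelim}

The sketching matrices may have more entries than fit in memory, so we generate them from short seeds. Let $q$ be the least even integer with $q\ge2\log d+6$. A \emph{sign sketch} with $p\le d$ rows is a $p\times d$ matrix whose entries are uniform in $\{\pm p^{-1/2}\}$ and $2q$-wise independent. By the usual polynomial construction, its entries can be computed from $O(\log^2d)$ random bits. Such a matrix satisfies a deviation inequality over ellipsoids of the kind used in \cite{LP}.

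\begin{lemma}\label{lem:conc}
Let $0\preceq N\preceq I$ be fixed, with $\max\{\tr N,\log d\}\le a\le p$. With probability at least $1-1/(400d)$, a sign sketch $S$ with $p$ rows satisfies
$\|N^{1/2}(S^\top S-I)N^{1/2}\|\le C\sqrt{a/p}$.
\end{lemma}

The rest of the analysis of our algorithm is deterministic. The first compression is a regularized Nystr\"om approximation, for which the following bound is standard.

\begin{lemma}[Lowering the rank]\label{lem:nys}
Let $\sigma>0$, and suppose that $\|N_\sigma^{1/2}(\Omega^\top\Omega-I)N_\sigma^{1/2}\|\le1/2$. Then $\widetilde K:=K\Omega^\top(\Omega K\Omega^\top+\sigma I)^{-1}\Omega K$ satisfies $0\preceq K-\widetilde K\preceq2\sigma N_\sigma$.
\end{lemma}

The second compression approximates $(I+K')^{-1}$, for $K'\succeq0$, by
\[
Z(S,K'):=S^\top(I+SK'S^\top)^{-1}S .
\]
Fix $\tau\in(0,1]$. We measure errors with the weight $B$, and the quality of a sketch by $\epsilon(S)$, where
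\[
B:=\sqrt\tau\,N_\tau^{1/2}H,\qquad \epsilon(S):=\|N_\tau^{1/2}(S^\top S-I)N_\tau^{1/2}\| .
\]
The matrix $B$ is symmetric, $B^2\succeq\tau N_\tau$, and $\|BH^{-1}\|\le\sqrt\tau$.

\begin{lemma}[Sketching the variables]\label{lem:one}
If $\epsilon(S)\le1/16$ and $\|S\|^2\le d$, then
\[
\|B(Z(S,K)-H^{-1})B\|\le2\tau\epsilon(S),\qquad \|B(Z(S,K)-H^{-1})H\|\le5\sqrt d .
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:aux}.

We now describe the iteration. It uses a positive definite matrix $P$ and an approximation $Z$ of $H^{-1}$:
\begin{equation}\label{eq:iter}
u_s=P^{-1}(A^\top b-Hx_s),\qquad x_{s+1}=x_s+u_s-Z(H-P)u_s .
\end{equation}
A step takes two products with $H$, hence two passes. The error $e_s:=x^*-x_s$ equals $H^{-1}Pu_s=u_s-H^{-1}(H-P)u_s$. Therefore
\begin{equation}\label{eq:err}
e_{s+1}=(Z-H^{-1})Qe_s,\qquad Q:=(H-P)P^{-1}H=(H-P)+(H-P)P^{-1}(H-P).
\end{equation}

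For example, take $P=I$ and $\tau=1$, so that $Q=B^2$. Take $Z=Z(S,K)$, where $S$ has $m$ rows. Besides a few vectors, only the $m\times m$ matrix $SKS^\top$ is stored, and $\|Be_s\|$ shrinks by about $\sqrt{d_e/m}$ per step. This is the third line of Table~\ref{tab}. The next section improves this factor to $d_e/m$ or better with nearly the same memory.

\section{Sharp convergence rates for multilevel sketches}\label{sec:ml}

If $S$ has $p$ rows and $\Omega$ has $r\le p$ rows, then $Z(S,\widetilde K)$ can be stored with $O(pr)$ numbers. Its error is about $\sqrt{d_e/p}+d_e/r$. With $pr=m^2$, the first term is of order $d_e/m$ only when $r\approx d_e$, and the second only when $r\approx m$. The following lemma lets us move from one of these shapes to the other. It says that the \emph{effect} of lowering the rank can be measured accurately with a much smaller sketch.

\begin{lemma}[Interaction of the two errors]\label{lem:mixed}
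Let $S$ be as in Lemma~\ref{lem:one}, and let $\sigma\le\tau/8$. Let $\widetilde K\succeq0$ satisfy $0\preceq K-\widetilde K\preceq2\sigma N_\sigma$. Put
\[
Y:=(I+\widetilde K)^{-1}-H^{-1},\qquad Y_S:=Z(S,\widetilde K)-Z(S,K).
\]
Then $\|BYB\|\le4\tau\sigma$, $\|BY_SH\|\le C\sqrt d$, and
\[
\|B(Y_S-Y)B\|\le C\tau^2\Big(\epsilon(S)\sqrt{\sigma/\tau}+\epsilon(S)^2\Big).
\]
\end{lemma}

\begin{definition}[Multilevel sketch]\label{def:ml}
Let $r\le m\le d$, where $r$ and $m$ are powers of two, and let $\tau\in(0,1]$. We call $(r,\tau)$ \emph{admissible} if $\tau=1$ or $rd\le m^2$. Let $L:=\log_2(m/r)$, and for $0\le\ell\le L$ set
\[
r_\ell:=2^\ell r,\qquad p_\ell:=m^2/r_\ell,\qquad \sigma_\ell:=2^{-\ell}\tau/8 .
\]
Let $\Omega_\ell$ be a sign sketch with $r_\ell$ rows. Let $S_\ell$ be $I_d$ if $p_\ell\ge d$, and a sign sketch with $p_\ell$ rows otherwise. Let $K_\ell$ be the approximation of Lemma~\ref{lem:nys} built from $\Omega_\ell$ and $\sigma_\ell$. Define
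\begin{equation}\label{eq:Z}
Z:=Z(S_0,K_0)+\sum_{\ell=1}^L\big[Z(S_\ell,K_\ell)-Z(S_\ell,K_{\ell-1})\big],
\qquad
P:=\begin{cases}I+K_0&\text{if }rd\le m^2,\\ I&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

None of these $d\times d$ matrices is formed. We store only $W_i:=\Omega_iK\Omega_i^\top$ and $X_{\ell i}:=S_\ell K\Omega_i^\top$, for $i\in\{\ell-1,\ell\}$. Each has at most $m^2$ entries and is a sum of one term per row of $A$. By the Woodbury identity,
\begin{equation}\label{eq:apply}
Z(S_\ell,K_i)=S_\ell^\top\Big(I-X_{\ell i}\big(W_i+\sigma_iI+X_{\ell i}^\top X_{\ell i}\big)^{-1}X_{\ell i}^\top\Big)S_\ell .
\end{equation}
When $rd\le m^2$, we have $S_0=I$ and $P^{-1}=Z(S_0,K_0)$. Thus $Z$ and $P^{-1}$ can be applied to a vector without reading the data.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Suppose that $(r,\tau)$ is admissible and $r\ge C_0\max\{d_e(\tau),\log d\}$. Run \eqref{eq:iter} with the matrices \eqref{eq:Z}, starting from $x_1=ZA^\top b$. With probability at least $0.99$, for all $s\ge1$,
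\[
\delta(x_{s+1})\le Cd^2\log^4 d\;\Big(C\log d\cdot\frac{\tau^2r}{m}\Big)^{2s-2}.
\]
Computing $x_{s+1}$ takes $2s+1$ passes and storage for $O(d+m^2\log d)$ numbers.
\end{theorem}

Lemma~\ref{lem:mixed} and Theorem~\ref{thm:upper} are proved in Appendices~\ref{app:mixed} and~\ref{app:upper}.

\section{An adaptive method}\label{sec:adapt}

The best choice of $(r,\tau)$ depends on the spectrum. For $\alpha=1$, it is $r\approx d_e$ and $\tau=1$ when $m^2\le d\,d_e$, and it is $r\approx m^2/d$ and $\tau\approx d_e/r$ otherwise. These choices give the two branches of \eqref{eq:rho}. A sequential doubling search, as in \cite{LP}, would cost additional passes. Algorithm~\ref{alg} runs all candidates during the same passes, which costs only a factor $O(w^2)$ in memory.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{a stream of the rows of $[A,b]$, a power of two $m\le d$, a number of passes $t\ge6$, and $w$}
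List the admissible pairs $(r,\tau)$ of powers of two with $1\le r\le m$ and $2^{-w}\le\tau\le1$.\;
In one pass, compute $A^\top b$ and, for every pair, the matrices $W_i$ and $X_{\ell i}$.\;
For every pair, set $x_1=ZA^\top b$, using \eqref{eq:Z} and \eqref{eq:apply}.\;
\For{$s=1,\dots,\lfloor t/2\rfloor-1$, and for all pairs at once,}{
In one pass, compute $g_s=A^\top b-Hx_s$. Set $u_s=P^{-1}g_s$.\;
In one pass, compute $Hu_s$. Set $x_{s+1}=x_s+u_s-Z(Hu_s-g_s)$.\;
}
In one pass, evaluate $f$ at $0$ and at all final iterates. Return the best of these points.\;
\caption{Adaptive multilevel sketching.}\label{alg}
\end{algorithm}

\paragraph{Time and space complexity.}
Appendix~\ref{app:main} shows that words of $O(tw)$ bits suffice. The algorithm then uses $O(tw^4(d+m^2))$ bits and polynomial time, and it attains the upper bound of Theorem~\ref{thm:main}. We have not optimized its arithmetic cost: with dense sign sketches, the first pass is more expensive than a fast Hadamard sketch.

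\begin{remark}
The sketches are linear in $K$ and do not involve $b$. After rescaling, the same first pass therefore serves every value of $\nu$ along a regularization path. Theorem~\ref{thm:upper} uses only that $K\succeq0$, so it also applies to regularized kernel systems.
\end{remark}

\section{A matching lower bound for all algorithms}\label{sec:lower}

Let $T:=t+1$, let $r\le p$ be integers, and put $n_i=r$ for even $i$ and $n_i=p$ for odd $i$. Split the variable into blocks $x_i\in\R^{n_i}$ for $0\le i\le T$, and leave any remaining coordinates unused. Let $G_i\in\R^{n_i\times n_{i-1}}$ be independent standard Gaussian matrices, and put $\bG_i:=G_i/\sqrt p$. Let $\theta_0$ be an independent uniform unit vector in $\R^r$. For $\gamma>0$, define $(A,b)$ by
\begin{equation}\label{eq:hard}
\|Ax-b\|^2=\gamma\Big(\|x_0-\theta_0\|^2+\sum_{i\text{ odd}}\|x_{i-1}-\bG_i^\top x_i\|^2+\sum_{i\ge2\text{ even}}\|x_i-\bG_ix_{i-1}\|^2\Big).
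\end{equation}
Each of the $T+1$ terms contributes only $r$ rows, which keeps the effective dimension small. The groups of rows arrive in the order $i=T,T-1,\dots,0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Suppose that
\[
C_1T\le r\le p,\qquad rp\ge C_1T^2M,\qquad (T+1)p\le d,\qquad \gamma\le\frac1{C_1T}.
\]
For every $(t,M)$-algorithm, with probability at least $1/2$ over the problem \eqref{eq:hard} and the algorithm,
\[
\|A\|^2\le20\gamma\qquad\text{and}\qquad\delta(\widehat x)\ge\frac1{64}\Big(\gamma^2\sqrt{r/p}\Big)^{t+1}.
\]
\end{theorem}

The last block of $x^*$ turns out to be close to a multiple of $G_T\cdots G_1\theta_0$. We must show that the algorithm learns little about the direction of this vector. The right quantity to follow along the chain is the information \emph{per coordinate}, because neither expansion nor contraction amplifies it.

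\begin{lemma}[Information in a Gaussian product]\label{lem:info}
Let $G\in\R^{n'\times n}$ be standard Gaussian, with $n\ge2$, and let $\theta$ be an independent uniform unit vector in $\R^n$. Let $\Pi$ be a finitely valued random variable such that $G$ and $\theta$ are also independent given $\Pi$. Then
\[
\frac{\MI(\Pi;G\theta\mid\theta)}{n'}\le\frac{\MI(\Pi;\theta)}{n}+\frac{\MI(\Pi;G)}{nn'} .
\]
\end{lemma}

\begin{proposition}\label{prop:chain}
Fix $\theta_0$, and let $\theta_i:=G_i\theta_{i-1}/\|G_i\theta_{i-1}\|$. Consider a deterministic protocol with $t$ rounds in which player $i$ holds $G_i$. In each round the players speak in the order $T,\dots,1$. Each announces $M$ bits, which may depend on its input and on all earlier messages. If $r\ge2$, the transcript $\Pi$ satisfies
\[
\MI(\Pi;\theta_T)/n_T\le t^2M/(rp).
\]
\end{proposition}

These two results are proved in Appendix~\ref{app:info}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

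\begin{remark}[Distributed algorithms]
Suppose that the rows are split among at least $t+1$ machines with shared randomness. In each of $t$ rounds, all machines simultaneously broadcast $M$ bits, and the output is computed from the messages. Theorem~\ref{thm:main} holds in this model too. Every pass of Algorithm~\ref{alg} computes a sum over the rows, and so takes one round. Conversely, simultaneous messages are a special case of the protocols in Proposition~\ref{prop:chain}.
\end{remark}

\begin{remark}[The range of $M$]
If $2\Lambda d\le M\le\min\{2\Lambda k^2,d^2/\Lambda\}$, we may apply Theorem~\ref{thm:main} to the subclass with parameter $\sqrt{M/(2\Lambda)}\le k$. This gives $\delta^*(t,M)\ge\Lambda^{-O(t)}$. Hence the term $d_e^2$ in the memory is necessary for a polynomial gain per pass. Because of the factor $\Lambda$, our bounds do not resolve the rate more finely in that regime.
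\end{remark}

\appendix

\section{Proof of main results}

\subsection{Proof of Lemma~\ref{lem:mixed}}\label{app:mixed}

Write $R:=K-\widetilde K$, $Z_S:=Z(S,K)$ and $\eta:=2\tau\epsilon(S)\le1/8$. We have $\|R\|\le2\sigma$. By \eqref{eq:mono}, also $R\preceq2\tau N_\tau\preceq2B^2$. Hence $R^{1/2}=BD=D^\top B$ for some matrix $D$ with $\|D\|\le\sqrt2$. Define
\[
U:=BH^{-1}R^{1/2},\quad V:=R^{1/2}H^{-1}R^{1/2},\quad U_S:=BZ_SR^{1/2},\quad V_S:=R^{1/2}Z_SR^{1/2}.
\]
Then $\|U\|\le\sqrt{2\tau\sigma}\le1/2$ and $\|V\|\le2\sigma\le1/4$. Lemma~\ref{lem:one} gives
\[
\|U_S-U\|\le\sqrt2\,\eta,\qquad\|V_S-V\|\le2\eta\le1/4 .
\]
So $(I-V)^{-1}$ and $(I-V_S)^{-1}$ have norm at most $2$, and they differ in norm by at most $8\eta$.

The Woodbury identity, applied to $H-R$ and to $(I+SKS^\top)-SRS^\top$, gives
\[
Y=H^{-1}R^{1/2}(I-V)^{-1}R^{1/2}H^{-1},\qquad Y_S=Z_SR^{1/2}(I-V_S)^{-1}R^{1/2}Z_S .
\]
Thus $BYB=U(I-V)^{-1}U^\top$ has norm at most $4\tau\sigma$, and $BY_SB=U_S(I-V_S)^{-1}U_S^\top$. Subtracting,
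\[
\|B(Y_S-Y)B\|\le2\big(2\sqrt2\,\eta\|U\|+2\eta^2\big)+8\eta\|U\|^2\le C\big(\eta\sqrt{\tau\sigma}+\eta^2\big),
\]
which is the claimed bound. Finally, $BY_SH=U_S(I-V_S)^{-1}R^{1/2}Z_SH$, where $\|U_S\|\le1$. The last factor equals $R^{1/2}+D^\top B(Z_S-H^{-1})H$, and its norm is at most $C\sqrt d$ by Lemma~\ref{lem:one}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\beta:=r/m=2^{-L}$. By \eqref{eq:mono}, $d_e(\sigma_\ell)\le8\cdot2^\ell d_e(\tau)\le8r_\ell/C_0$. Apply Lemma~\ref{lem:conc} to $(\Omega_\ell,N_{\sigma_\ell})$ with $a=8r_\ell/C_0$, and to each random $(S_\ell,N_\tau)$ with $a=r/C_0$. There are at most $2d$ events. If $C_0$ is large enough, then with probability at least $0.99$ the hypothesis of Lemma~\ref{lem:nys} holds at every level, and
\begin{equation}\label{eq:eps}
\epsilon(S_\ell)\le\tfrac1{16}\sqrt{r/p_\ell}=\tfrac1{16}2^{\ell/2}\beta\le\tfrac1{16}.
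\end{equation}
We work on this event. Note also that $\|S_\ell\|^2\le\|S_\ell\|_F^2=d$.

Let $Y_i:=(I+K_i)^{-1}-H^{-1}$ and $Y_{\ell i}:=Z(S_\ell,K_i)-Z(S_\ell,K)$. By \eqref{eq:Z}, the symmetric matrix $\Delta:=Z-H^{-1}$ satisfies
\begin{align}
\Delta&=\big(Z(S_0,K)-H^{-1}\big)+\sum_{\ell=0}^LY_{\ell\ell}-\sum_{\ell=1}^LY_{\ell,\ell-1}\label{eq:d1}\\
&=\big(Z(S_0,K)-H^{-1}\big)+Y_L+\sum_{\ell=0}^L(Y_{\ell\ell}-Y_\ell)-\sum_{\ell=1}^L(Y_{\ell,\ell-1}-Y_{\ell-1}).\label{eq:d2}
\end{align}
We multiply \eqref{eq:d2} by $B$ on both sides and bound each term.
\begin{itemize}
\item The first term vanishes if $rd\le m^2$, since then $S_0=I$. Otherwise $\tau=1$ by admissibility, and Lemma~\ref{lem:one} bounds it by $2\epsilon(S_0)\le\tau^2\beta$.
\item The second term has norm at most $4\tau\sigma_L\le\tau^2\beta$, by Lemma~\ref{lem:mixed}.
\item For $i\in\{\ell-1,\ell\}$ we have $\sigma_i/\tau\le2^{-\ell}$. Lemma~\ref{lem:mixed} and \eqref{eq:eps} give
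\[
\|B(Y_{\ell i}-Y_i)B\|\le C\tau^2(\beta+2^\ell\beta^2)\le2C\tau^2\beta .
\]
\end{itemize}
This proves the first of the following bounds. The second follows from \eqref{eq:d1} and Lemmas~\ref{lem:one} and~\ref{lem:mixed}:
\begin{equation}\label{eq:two}
\|B\Delta B\|\le C\tau^2\beta\log d,\qquad\|B\Delta H\|\le C\sqrt d\,\log d .
\end{equation}

Next, the matrix $Q$ of \eqref{eq:err} satisfies $0\preceq Q\preceq4B^2$. If $rd>m^2$, then $P=I$, $\tau=1$ and $Q=KH=B^2$. Otherwise $R:=H-P=K-K_0$ satisfies $0\preceq R\preceq2B^2$ and $\|R\|\le1$. Since $P\succeq I$, we get $0\preceq Q\preceq R+R^2\preceq4B^2$. Hence $Q=BDB$ for some $D$ with $\|D\|\le4$.

Since $e_1=-\Delta Hx^*$, the recursion \eqref{eq:err} gives
\[
He_{s+1}=-(H\Delta B)\,D\,(B\Delta B\,D)^{s-1}\,(B\Delta H)\,x^* .
\]
As $H\succeq I$, we have $\delta(x_{s+1})\le\|He_{s+1}\|^2/\|x^*\|^2$, and \eqref{eq:two} yields the error bound. The counts of passes and storage follow from \eqref{eq:iter} and \eqref{eq:apply}. \qed

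\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $v_i:=\bG_i\cdots\bG_1\theta_0$ and $a_i^2:=\prod_{j=1}^i(n_j/p)$. By rotation invariance, $\E\,v_iv_i^\top=(a_i^2/n_i)I$. Put $a:=a_T$, so that $a^2=(r/p)^{\lfloor T/2\rfloor}$. We show that, for $C_1$ large enough, each of the following four steps fails with probability at most $0.1$.

\paragraph{Step 1: the blocks are bounded.}
Gaussian concentration gives $\|G_i\|\le\sqrt r+2\sqrt p$ except with probability $e^{-p/2}$. Since $p\ge C_1T$, we may assume that $\|\bG_i\|\le3$ for all $i$. The $i$-th squared norm in \eqref{eq:hard} is then at most $10(\|x_{i-1}\|^2+\|x_i\|^2)$ for $i\ge1$, and so $\|A\|^2\le20\gamma$.

\paragraph{Step 2: the product is not small.}
The ratio $\|v_T\|^2/a^2$ is a product of independent variables $\chi^2_{n_i}/n_i$. It has mean $1$ and variance at most $e^{2T/r}-1$. By Chebyshev's inequality, we may assume that $\|v_T\|\ge a/2$.

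\paragraph{Step 3: the solution is close to the product.}
We eliminate the blocks $x_T,x_{T-1},\dots$ in turn. Let $\phi_i(x_{i-1},x_i)$ be the $i$-th squared norm in \eqref{eq:hard}. Define symmetric matrices by $\Sigma_T=I$ and
\[
x^\top\Sigma_{i-1}x=\|x\|^2+\min_y\big\{\gamma\phi_i(x,y)+y^\top\Sigma_iy\big\}.
\]
The matrix $\Sigma_i$ depends only on $G_{i+1},\dots,G_T$. Taking $y=0$ shows that $I\preceq\Sigma_{i-1}\preceq(1+9\gamma)I$ when $\|\bG_i\|\le3$. The optimality conditions give $x_0^*=\gamma(\Sigma_0+\gamma I)^{-1}\theta_0$ and
\[
x_i^*=\begin{cases}
\gamma\,\Sigma_i^{-1}\,\bG_i\,\big(I+\gamma\bG_i^\top\Sigma_i^{-1}\bG_i\big)^{-1}x_{i-1}^*&i\text{ odd},\\[2pt]
\gamma\,(\Sigma_i+\gamma I)^{-1}\,\bG_i\,x_{i-1}^*&i\ge2\text{ even}.
\end{cases}
\]
Grouping the factors that lie between consecutive Gaussian matrices, we obtain
\[
x_T^*=\gamma^{T+1}J_T\bG_TJ_{T-1}\cdots J_1\bG_1J_0\,\theta_0 ,
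\]
where $J_i$ depends only on $G_{i+1},\dots,G_T$. If $\|\bG_j\|\le3$ for all $j>i$, then $\|J_i\|\le1$ and $\|J_i-I\|\le20\gamma$. When this condition fails, redefine $J_i:=I$. This preserves the dependence structure and changes nothing on the event of Step 1.

Let $F_T:=I$ and $F_i:=F_{i+1}J_{i+1}\bG_{i+1}$. On the event of Step 1, telescoping gives
\[
\gamma^{-T-1}x_T^*-v_T=\sum_{i=0}^TF_i(J_i-I)v_i .
\]
Since $F_{i+1}J_{i+1}$ is independent of $G_{i+1}$, we have $\E\|F_i\|_F^2\le(n_i/p)\,\E\|F_{i+1}\|_F^2$. Hence $\E\|F_i\|_F^2\le n_ia^2/a_i^2$. Since $F_i(J_i-I)$ is independent of $v_i$,
\[
\E\|F_i(J_i-I)v_i\|^2=\frac{a_i^2}{n_i}\,\E\|F_i(J_i-I)\|_F^2\le(20\gamma a)^2 .
\]
The sum therefore has root mean square norm at most $20\gamma(T+1)a\le40a/C_1$. By Markov's inequality, we may assume that $\|\gamma^{-T-1}x_T^*-v_T\|\le a/8$.

\paragraph{Step 4: the output is far from the product.}
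Condition on $\theta_0$ and on the random bits of the algorithm. Let player $i$ run the algorithm on the $i$-th group of rows and announce the resulting state. The rows of group $0$ are known to all players. This is a protocol as in Proposition~\ref{prop:chain}, so $\MI(\Pi;\theta_T)\le n_T/C_1$. Moreover, $y:=\gamma^{-T-1}\widehat x_T$ is a function of $\Pi$.

If $\|y-v_T\|<\|v_T\|/2$, then $\theta_T$ makes an angle of less than $\pi/6$ with $y$. For an independent uniform direction, this has probability at most $e^{-3n_T/8}$, by the standard bound on spherical caps. Fano's inequality bounds its probability for $\theta_T$ by
\[
\frac{\MI(\Pi;\theta_T)+\log2}{3n_T/8}\le0.1 .
\]

\paragraph{Conclusion.}
With probability at least $0.6$, all four steps succeed, and then
\[
\|\widehat x_T-x_T^*\|\ge\gamma^{T+1}\big(a/4-a/8\big)=\gamma^{T+1}a/8 .
\]
Since $H\succeq I$, we have $\|H^{1/2}x^*\|\le\|A^\top b\|=\gamma$. Thus $\delta(\widehat x)\ge\gamma^{2T}a^2/64\ge(\gamma^2\sqrt{r/p})^T/64$. \qed

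\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this proof, $u\lesssim v$ means that $u\le(tw)^{c}v$, where $c$ depends only on $\alpha$. The constant $C_\alpha$ is chosen last.

\paragraph{Precision and memory.}
Consider Algorithm~\ref{alg} for any listed pair and any values of the sketches. All stored matrices have norm $2^{O(w)}$. The matrices inverted in \eqref{eq:apply} are symmetric, with eigenvalues at least $\sigma_i\ge2^{-O(w)}$. We round the rows on arrival and compute in fixed point with $\omega$ fractional bits, where $\omega/w$ is large. The inverses can be computed by Newton's iteration, using $O(m^2)$ words. Each application of $H$, $P^{-1}$ or $Z$ to a vector $v$ then has error at most $2^{O(w)-\omega}(1+\|v\|)$.

These operators have norm $2^{O(w)}$ and are applied $O(t)$ times. So all iterates and objective values have magnitude $2^{O(tw)}$ and error $2^{O(tw)-\omega}$. We also have $f(0)-f(x^*)\ge2^{-O(w)}$ and $\rho\ge d^{-2\alpha}\ge2^{-w}$. Words of $O(tw)$ bits therefore suffice to make the total effect of rounding on $\delta(\widehat x)$ at most $\rho^t$.

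There are $O(w^2)$ pairs, and each uses $O(d+m^2w)$ words and $O(w^3)$ random bits. The total memory is at most $\Lambda_0(d+m^2)$ bits, with $\Lambda_0=Ctw^4$. Let $m$ be the largest power of two with $2\Lambda_0m^2\le M$. Since $M\ge\Lambda d$, the algorithm fits in $M$ bits. Moreover, $m\le d$ and $M\lesssim m^2$.

\paragraph{Upper bound.}
We exhibit a listed pair that satisfies the hypothesis of Theorem~\ref{thm:upper} and has $\tau^2r/m\lesssim\rho$. Let $\bar k$ be the least power of two with $\bar k\ge C_0\max\{k,\log d\}$. Then $\bar k\lesssim k$, and $\bar k\le m$ because $M\ge\Lambda k^2$.

If $\bar kd>m^2$, take $(r,\tau)=(\bar k,1)$. Here $1\lesssim dk/M$, so $r/m\lesssim\rho$.

Otherwise, let $r$ be the largest power of two with $rd\le m^2$, so that $\bar k\le r\le m$. Let $\tau$ be the least power of two with $\tau\ge(\bar k/r)^\alpha$, so that $2^{-w}\le\tau\le1$. By \eqref{eq:class}, $C_0d_e(\tau)\le C_0kr/\bar k\le r$. Furthermore,
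\[
\frac{\tau^2r}{m}\le\frac{4\bar k}{m}\Big(\frac{\bar k}{r}\Big)^{2\alpha-1}\le\frac{4\bar k}{m}\min\Big\{1,\frac{2d\bar k}{m^2}\Big\}^{2\alpha-1}\lesssim\rho .
\]

The algorithm makes $s=\lfloor t/2\rfloor-1$ steps and $2s+2\le t$ passes, and $2s-2\ge t-5$. Up to rounding, its output is at least as good as the last iterate for this pair. If $\Lambda\rho\le1$, Theorem~\ref{thm:upper} gives the claimed bound. If $\Lambda\rho>1$, the candidate $x=0$ already satisfies it.

\paragraph{Lower bound.}
We may assume that $C_1\ge20$. Let $\mu:=\max\{k,M/d\}$. Then $\mu\le\sqrt M$ and $\rho=(k/\mu)^{2\alpha}\mu/\sqrt M$. Choose
\[
r:=\lceil4C_1T^3\mu\rceil,\qquad p:=\max\{r,\lceil C_1T^2M/r\rceil\},\qquad\gamma:=\frac1{C_1}\Big(\frac{k}{(T+1)r}\Big)^{\alpha}.
\]
We have $(T+1)r\le d$, because $\mu\le d/\sqrt\Lambda$. We have $(T+1)\lceil C_1T^2M/r\rceil\le d/2+T+1\le d$, because $\mu\ge M/d$. The other hypotheses of Theorem~\ref{thm:lower} are immediate.

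The matrix $A$ has $(T+1)r\le d$ rows. When $\|A\|^2\le20\gamma$, it follows that
\[
d_e(\tau)\le(T+1)r\min\{1,20\gamma/\tau\}\le(T+1)r\,(20\gamma/\tau)^{1/\alpha}\le k\tau^{-1/\alpha}.
\]
In that case also $\|A\|,\|b\|\le1$ and $\|A^\top b\|=\gamma\ge d^{-\alpha}/C_1\ge2^{-w}$. So the problem belongs to $\mathcal P(k,\alpha)$.

Finally, $r/p\ge\min\{1,r^2/(2C_1T^2M)\}\ge\mu^2/M$, and hence $\rho\lesssim\gamma^2\sqrt{r/p}$. By Theorem~\ref{thm:lower} and averaging, every $(t,M)$-algorithm has error at least $(\rho/\Lambda)^{t+1}$ with probability at least $1/2$ on some problem in the class. \qed

\section{Proofs of information inequalities}\label{app:info}

\subsection{Proof of Lemma~\ref{lem:info}}

We use the entropy form of the geometric Brascamp--Lieb inequality \cite{Barthe,CC}. It states that if orthogonal projections $P_j$ and weights $c_j>0$ satisfy $\sum_jc_jP_j=I$, then $h(X)\le\sum_jc_jh(P_jX)$ for every random vector $X$ with finite entropy and finite second moment. Here $h(P_jX)$ is computed in the range of $P_j$.

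Apply this in $\R^{n'\times n}$ to the projections $X\mapsto X\xi\xi^\top$. If $\xi$ is a finitely supported random unit vector with $\E\,\xi\xi^\top=I/n$, we get
\begin{equation}\label{eq:BL}
h(X)\le n\,\E_\xi\,h(X\xi),
\end{equation}
where the entropy on the right is taken with $\xi$ fixed. If $\xi\mapsto h(X\xi)$ is bounded, then \eqref{eq:BL} holds without the assumption of finite support. Indeed, by Carath\'eodory's theorem, some finitely supported law gives the pair $(\xi\xi^\top,h(X\xi))$ the same mean.

Condition on a value of $\Pi$ that has probability $\pi>0$. The conditional laws of $G$ and $\theta$ have densities at most $1/\pi$ with respect to the unconditional ones. In particular, the entropies below are finite, and bounded as functions of the direction. Let $\lambda$ be the conditional law of $\theta$, and let $\lambda_0$ be the uniform law.

Consider $\varphi(\Phi):=\E_\lambda\log\|\Phi\theta\|$ on $n\times n$ matrices of determinant one. If $u$ is a top right singular vector of $\Phi$, then
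\[
\varphi(\Phi)\ge\log\|\Phi\|+\E_\lambda\log|u^\top\theta|\ge\log\|\Phi\|+\pi^{-1}\E_{\lambda_0}\log|u^\top\theta| .
\]
The last term is finite and does not depend on $u$. So the continuous function $\varphi$ attains its minimum at some $\Phi$. Put $\xi:=\Phi\theta/\|\Phi\theta\|$. Differentiating $\varphi(e^{sD}\Phi)$ at $s=0$ gives $\E\,\xi^\top D\xi=0$ for every $D$ of trace zero. Hence $\E\,\xi\xi^\top=I/n$.

Apply \eqref{eq:BL} to $X=G\Phi^{-1}$. We have $h(X)=h(G)$ and $X\xi=G\theta/\|\Phi\theta\|$. Therefore, under the conditional law,
\[
\E_{\theta\sim\lambda}\,h(G\theta)\ge h(G)/n+n'\varphi(\Phi).
\]
Computing the volume of $\{x:\|\Phi x\|\le1\}$ in polar coordinates gives $\E_{\lambda_0}\|\Phi\theta\|^{-n}=1/\det\Phi=1$. The Donsker--Varadhan inequality then yields $-n\varphi(\Phi)\le\mathrm{KL}(\lambda\|\lambda_0)$.

We now average over $\Pi$. Since $G$ and $\theta$ are independent given $\Pi$, we obtain
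\[
h(G\theta\mid\theta,\Pi)\ge\frac1n\,h(G\mid\Pi)-\frac{n'}n\,\MI(\Pi;\theta).
\]
Without conditioning on $\Pi$, we have $h(G\theta\mid\theta)=\frac{n'}2\log(2\pi e)=h(G)/n$. Subtracting proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:chain}}

For $1\le i\le t$, let $\Pi_i$ be the transcript just before player $i$ speaks in round $i$. Let $\Pi_T:=\Pi$. The set of inputs that produce a given partial transcript is a product set. Hence $G_1,\dots,G_T$ remain independent given any $\Pi_i$. Unconditionally, each $\theta_i$ with $i\ge1$ is uniform.

The transcript $\Pi_1$ depends only on $G_2,\dots,G_T$, so $\MI(\Pi_1;\theta_1)=0$.

Now fix $i\le t$. Write $G:=G_{i+1}$, and let $G_-$ be the collection of the other matrices. Player $i+1$ does not speak between $\Pi_i$ and $\Pi_{i+1}$, so $\Pi_{i+1}$ is a function of $(\Pi_i,G_-)$. Given $(\Pi_i,G_-)$, the vector $\theta_i$ is known, and the law of $G\theta_i$ depends only on $(\Pi_i,\theta_i)$. Also, $G\theta_i$ is independent of $\theta_i$. These three facts give, in turn,
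\[
\MI(\Pi_{i+1};\theta_{i+1})\le\MI(\Pi_i,G_-;G\theta_i)=\MI(\Pi_i,\theta_i;G\theta_i)=\MI(\Pi_i;G\theta_i\mid\theta_i).
\]
Given $G_-$, the transcript $\Pi_i$ is determined by the at most $tM$ bits sent by player $i+1$. Since $G$ is independent of $G_-$, we get $\MI(\Pi_i;G)\le\MI(\Pi_i;G\mid G_-)\le tM$. Lemma~\ref{lem:info} and $n_in_{i+1}=rp$ now give
\[
\frac{\MI(\Pi_{i+1};\theta_{i+1})}{n_{i+1}}\le\frac{\MI(\Pi_i;\theta_i)}{n_i}+\frac{tM}{rp}.
\]
Summing over $i=1,\dots,t$ completes the proof. \qed

\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $X:=N^{1/2}(S^\top S-I)N^{1/2}$. Suppose first that all signs are independent. Then $X$ is the error of the sample covariance of $p$ independent sub-Gaussian vectors with covariance $N$. By the inequality of Koltchinskii and Lounici \cite{KL}, for every $u\ge1$, with probability at least $1-e^{-u}$,
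\[
\|X\|\le C\|N\|\Big(\sqrt{\frac{r_N+u}{p}}+\frac{r_N+u}{p}\Big),\qquad r_N:=\frac{\tr N}{\|N\|}.
\]
We have $\|N\|\le1$, $\tr N\le a\le p$ and $q\le Ca$. Integrating the tail therefore gives $\E\tr X^q\le d\,(C\sqrt{a/p})^q$.

The quantity $\tr X^q$ is a polynomial of degree at most $2q$ in the signs, so its mean is the same under $2q$-wise independence. As $q$ is even, Markov's inequality gives $\|X\|\le eC\sqrt{a/p}$ except with probability $de^{-q}\le1/(400d)$. \qed

\subsection{Proof of Lemma~\ref{lem:nys}}

By the Woodbury identity, $K-\widetilde K=\sigma K^{1/2}(K^{1/2}\Omega^\top\Omega K^{1/2}+\sigma I)^{-1}K^{1/2}\succeq0$. The matrix being inverted equals
\[
(K+\sigma I)^{1/2}\big(I+N_\sigma^{1/2}(\Omega^\top\Omega-I)N_\sigma^{1/2}\big)(K+\sigma I)^{1/2}\succeq\tfrac12(K+\sigma I),
\]
and the upper bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:one}}

Put $E:=S^\top S-I$ and $F:=H(Z(S,K)-H^{-1})H$. We have $(I+S^\top SK)Z(S,K)=S^\top S$ and $I+S^\top SK=(I+EN_1)H$. Since $I-N_1=H^{-1}$, it follows that
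\[
(I+EN_1)F=\big[(I+E)-(I+EN_1)\big]H=E .
\]
Write $N_1=N_\tau^{1/2}DN_\tau^{1/2}$, where $D=(K+\tau I)H^{-1}$ has norm at most $1$. Multiplying on the left by $N_\tau^{1/2}$ gives
\[
\big(I+N_\tau^{1/2}EN_\tau^{1/2}D\big)\,N_\tau^{1/2}F=N_\tau^{1/2}E .
\]
The first factor has an inverse of norm at most $2$. Hence $\|N_\tau^{1/2}FN_\tau^{1/2}\|\le2\epsilon(S)$, and
\[
\|N_\tau^{1/2}F\|\le2\big(\|N_\tau^{1/2}S^\top\|\,\|S\|+1\big)\le2(\sqrt{2d}+1)\le5\sqrt d .
\]
The two matrices in the statement are $\tau N_\tau^{1/2}FN_\tau^{1/2}$ and $\sqrt\tau\,N_\tau^{1/2}F$. \qed

\end{document}
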